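# On a short proof of exponential bounds for density and regression estimation with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the exponential Hellinger bound of Mojirsheibani, Manley and Pouliot (2017) for an inverse-weighted maximum likelihood estimator. The data are missing at random, with selection probabilities bounded away from zero. These probabilities are estimated either by least squares over a correctly specified class, or with a bounded kernel for which the smoothed covariate density stays away from zero. The original argument uses these conditions, together with smoothness and bounded likelihood ratios. We need no smoothness, and only an envelope of the likelihood ratios with a finite moment of some positive order. The conditions on the kernel and the envelope are absent from the original statement, and we show that it is false without them. The same argument gives the corresponding bound for bounded regression.

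**Keywords:** Chernoff bound, covering number, Hellinger distance, inverse weighting, missing at random.

## 1 Introduction

Weighting complete cases by the inverses of their selection probabilities goes back to Horvitz and Thompson (1952). Mojirsheibani, Manley and Pouliot (2017), henceforth MMP, combined it with the empirical process approach of van de Geer (1993, 2000) to obtain exponential bounds for density and regression estimators. For related bounds, see Chenouri et al. (2009) on empirical measures, Ausset et al. (2019) on censored data, and Mojirsheibani et al. (2022) on responses that are not missing at random. Our aim is to simplify the proof of the density theorem of MMP (their Theorem 4), including the uniform deviation bounds on which it rests. Theirs is the only earlier proof that we know of.

### 1.1 Background tools

Let $(Z_i,\xi_i)$, $i=1,\dots,n$, be independent copies of $(Z,\xi)$, where $Z=(X,V)\in\mathbb R^{d+p}$ and $\xi\in\{0,1\}$. We always observe $X$, and we observe $V$ when $\xi=1$. Throughout, we assume
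$$\mathbb P\{\xi=1\mid Z\}=\pi(X),\qquad \pi\ge\pi_0>0. \tag{1}$$

For a class of functions $\Psi$, let $\mathcal N(\delta,\Psi)$ be the least number of balls of radius $\delta$ that cover $\Psi$ in the random distance $n^{-1}\sum_i|\psi(Z_i)-\psi'(Z_i)|$. The centres are arbitrary, so they may be clipped to any pointwise bounds obeyed by the class. Requiring them to lie in $\Psi$ would only increase $\mathcal N$. As in MMP, suprema and covering numbers are taken to be measurable, and the optimizers defining the estimators are assumed to exist.

We quote three textbook facts.

**(T1)** If $S$ is a sum of independent $[0,1]$-valued variables and $0<\eta<1$, then $\mathbb P\{|S-\mathbb ES|>\eta\,\mathbb ES\}\le2e^{-\eta^2\mathbb ES/3}$ (Dubhashi and Panconesi 2009, Theorem 1.1).

**(T2)** If $U$ has mean zero and lies in an interval of length $L$, then $\mathbb Ee^{aU}\le e^{a^2L^2/8}$ for all real $a$ (Hoeffding 1963). In particular, $\cosh a\le e^{a^2/2}$.

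**(T3)** If $K$ is a probability density on $\mathbb R^d$ and $K_h=h^{-d}K(\cdot/h)$, then $\|K_h*v-v\|_1\to0$ as $h\to0$, for every integrable $v$ (Folland 1999, Theorem 8.14).

### 1.2 The difficulty with estimated weights

Suppose that the density $g_0$ of $Z$ lies in a class $\mathcal G$ of densities. Given an estimator $\widehat\pi$ of $\pi$, let $\widehat g_n$ maximize $\sum_{i:\,\xi_i=1}\log g(Z_i)/\widehat\pi(X_i)$ over $\mathcal G$. Write
$$\rho^2(g,g_0)=\tfrac12\int(\sqrt g-\sqrt{g_0})^2,\qquad \mathcal G/g_0=\{(g/g_0)\,\mathbb I\{g_0>0\}:g\in\mathcal G\}.$$
Theorem 4 of MMP asserts that, for every $\epsilon>0$ and all large $n$,
$$\mathbb P\{\rho^2(\widehat g_n,g_0)>\epsilon\}\le 8\,\mathbb E\mathcal N(C\epsilon,\mathcal G/g_0)\,e^{-Cn\epsilon^2}+
\begin{cases}6n\,e^{-Cnh^d\epsilon^2},\\[2pt] 8\,\mathbb E\mathcal N(C\epsilon,\mathcal Q)\,e^{-Cn\epsilon^2}+8\,\mathbb E\mathcal N(C\epsilon^2,\mathcal Q)\,e^{-Cn\epsilon^4}.\end{cases}\tag{2}$$
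The first line applies to a kernel estimator $\widehat\pi$ with bandwidth $h$, and the second to least squares over a class $\mathcal Q$. Each $C$ is a positive constant free of $n$ and $\epsilon$.

The difficulty is that every weight depends on the whole sample and may have a small denominator. For the kernel estimator, MMP use Taylor expansions, Bernstein's inequality and a separate bound for small denominators. For least squares, they pass to the population risk and apply a uniform deviation inequality twice. They reach the Hellinger distance through midpoint densities and inequalities of van de Geer.

All of these steps can be avoided. The kernel estimator is a ratio of two nonnegative sums, and (T1) keeps each sum within a factor $1\pm\eta$ of its mean. This controls the reciprocal directly. The least squares estimator matters only at the sample points, where (T2) suffices. Finally, one pointwise inequality for a truncated logarithm yields the Hellinger distance.

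### 1.3 Summary of main results

1. We prove a uniform deviation bound for bounded classes that covers both estimators of $\pi$, under assumptions (K1)–(K2) or (L) below. No empirical process inequality is quoted.

2. We deduce (2) when $\mathcal G/g_0$ has an envelope with a finite moment of some positive order. For least squares, one term disappears and $\epsilon^4$ improves to $\epsilon^2$. We also deduce the regression bound of MMP for bounded responses and classes.

3. We show that (2) is false under the printed assumptions of MMP alone. Our hypotheses are all implied by what their proof uses, so we recover every case that their argument covers.

## 2 Main results

### 2.1 Estimation of $\nu(\psi):=\mathbb E\psi(Z)$

Put
$$\widehat w_i=\frac{\xi_i}{\widehat\pi(X_i)},\qquad \widehat\nu_n(\psi)=\frac1n\sum_{i=1}^n\widehat w_i\,\psi(Z_i).\tag{3}$$
If some $\widehat\pi(X_i)$ vanishes, the estimators may be given arbitrary values in their ranges. This event is included in our exceptional sets.

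**(a) The kernel estimator.** Let
$$\widehat\pi(X_i)=\sum_{j\ne i}\xi_jK_h(X_i-X_j)\Big/\sum_{j\ne i}K_h(X_i-X_j),\tag{4}$$
with $0/0=0$. We assume the following.

**(K1)** $K$ is a bounded probability density, $h=h_n\to0$, and $X$ has a density $f$.

**(K2)** There is a $\kappa>0$ such that $(K_h*f)(X)\ge\kappa$ almost surely, for all large $n$.

For example, (K2) holds if $f$ is bounded away from zero on a compact convex support and $K$ is bounded away from zero near the origin.

**(b) The least squares estimator.** Let
$$\widehat\pi\in\operatorname*{argmin}_{r\in\mathcal Q}\sum_{i=1}^n(\xi_i-r(X_i))^2,\tag{5}$$
and assume the following.

**(L)** $\mathcal Q$ is a class of functions $\mathbb R^d\to[\pi_0,1]$ that contains $\pi$.

MMP use all of these conditions. Their constants contain $\|K\|_\infty$. They use $|K_h*f-f|\le ch$ on the support, where $f\ge f_0>0$, and this implies (K2). Condition (L) is a hypothesis of their Theorem 3, on which their least squares results depend.

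For $0<t\le1$, define
$$\tau_n(t)=\begin{cases}4n\exp\left\{-\dfrac{\kappa\pi_0^3\,nh^dt^2}{54\|K\|_\infty}\right\}&\text{in case (a)},\\[10pt] \mathbb E\mathcal N(\pi_0^4t^2/12,\mathcal Q)\;e^{-n\pi_0^4t^2/4}&\text{in case (b)}.\end{cases}\tag{6}$$

**Theorem 1** *Assume (1), together with (K1)–(K2) in case (a) or (L) in case (b). Let $\Psi$ be a class of functions with values in $[-B,B]$. Then, for every $\epsilon>0$ and all large $n$,*
$$\mathbb P\Big\{\sup_{\psi\in\Psi}|\widehat\nu_n(\psi)-\nu(\psi)|>\epsilon\Big\}\le2\,\mathbb E\mathcal N\Big(\frac{\pi_0\epsilon}{12},\Psi\Big)e^{-n\pi_0^2\epsilon^2/(288B^2)}+\tau_n\Big(\min\Big\{1,\frac{\epsilon}{3B}\Big\}\Big).$$

The proof is given in the Appendix.

On any fixed range $0<\epsilon\le\epsilon_0$, the argument of $\tau_n$ is at least a constant multiple of $\epsilon$, and $\epsilon^2\ge\epsilon^4/\epsilon_0^2$. Hence Theorem 1 gives the bounds in Theorems 2 and 3 of MMP on that range. In case (b) the deviation never exceeds $2B/\pi_0$, so their Theorem 3 follows for all $\epsilon$. In case (a), their bound fails for large $\epsilon$ (Example C). The applications below need only a bounded range.

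### 2.2 Density estimation

**Theorem 2** *Assume (1), together with (K1)–(K2) in case (a) or (L) in case (b), and let $g_0\in\mathcal G$. Suppose that every member of $\mathcal G/g_0$ is at most $F$, where $F\ge1$ and $\mathbb EF(Z)^s<\infty$ for some $s>0$. Then there are $c_1,c_2\in(0,1]$, free of $n$ and $\epsilon$, such that for every $0<\epsilon<1$ and all large $n$,*
$$\mathbb P\{\rho^2(\widehat g_n,g_0)>\epsilon\}\le3\,\mathbb E\mathcal N\Big(\frac{\pi_0\epsilon}{60},\mathcal G/g_0\Big)e^{-c_1n\epsilon^2}+\tau_n(c_2\epsilon).\tag{7}$$
*Since $\rho^2\le1$, it follows that (2) holds for every $\epsilon>0$.*

PROOF OF THEOREM 2.

Let $\ell(r)=\log\max\{r,e^{-3/2}\}$. For $r\ge0$,
$$\log r\le\ell(r)\le(\sqrt r-1)+\tfrac12(r-1).\tag{8}$$
Indeed, the right side is at least $-3/2$, and it is also at least $\log\sqrt r+\frac12\log r=\log r$.

Write $r_g=(g/g_0)\mathbb I\{g_0>0\}$ and $\Psi=\{\ell\circ r_g:g\in\mathcal G\}$. We have $\nu(\sqrt{r_g})=1-\rho^2(g,g_0)$ and $\nu(r_g)\le1$, so (8) gives $\nu(\ell\circ r_g)\le-\rho^2(g,g_0)$ for every $g$. For $g=\widehat g_n$, maximality and (8) give $\widehat\nu_n(\ell\circ r_g)\ge0$. Thus, almost surely on the event that the weights are defined,
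$$\rho^2(\widehat g_n,g_0)\le\sup_{\psi\in\Psi}|\widehat\nu_n(\psi)-\nu(\psi)|.\tag{9}$$
The function $\ell$ is Lipschitz with constant $e^{3/2}<5$, so $\mathcal N(\delta,\Psi)\le\mathcal N(\delta/5,\mathcal G/g_0)$.

If $F$ is a constant, apply Theorem 1 with $B=\max\{3/2,\log F\}$. This gives (7) with $c_1=\pi_0^2/(288B^2)$ and $c_2=1/(3B)$. The extension to unbounded $F$ is at the end of the Appendix. □

The argument of MMP covers only constant $F$, because it applies a theorem on uniformly bounded classes to the functions $\log\{(g+g_0)/(2g_0)\}$.

### 2.3 Regression function estimation

Now let a response $Y$ be observed in every case, and put $\phi^*(z)=\mathbb E(Y\mid Z=z)$. In (1) and Section 2.1, replace $X$ by $(X,Y)$, $Z$ by $(Z,Y)$ and $d$ by $d+1$. Let $\phi_n$ minimize $\sum_i\widehat w_i(\phi(Z_i)-Y_i)^2$ over a class $\Phi$, and define
$$\mathcal E_n=\nu\big((\phi_n-\phi^*)^2\big)-\inf_{\phi\in\Phi}\nu\big((\phi-\phi^*)^2\big).$$

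**Theorem 3** *With these replacements, assume (1), together with (K1)–(K2) in case (a) or (L) in case (b). Suppose that $|Y|\le A$ and $|\phi|\le B$ for all $\phi\in\Phi$, and put $R=A+B$. Then, for every $0<\epsilon\le R^2$ and all large $n$,*
$$\mathbb P\{\mathcal E_n>\epsilon\}\le2\,\mathbb E\mathcal N\Big(\frac{\pi_0\epsilon}{48R},\Phi\Big)e^{-n\pi_0^2\epsilon^2/(1152R^4)}+\tau_n\Big(\frac{\epsilon}{6R^2}\Big).$$

Since $0\le\mathcal E_n\le R^2$, this gives the bound in Theorem 5 of MMP for all $\epsilon>0$.

PROOF OF THEOREM 3.

For $|y|\le A$, put $\psi_\phi(z,y)=(\phi(z)-y)^2$, and let $\Psi=\{\psi_\phi:\phi\in\Phi\}$. The difference $\nu(\psi_\phi)-\nu((\phi-\phi^*)^2)$ does not depend on $\phi$, and $\phi_n$ minimizes $\widehat\nu_n(\psi_\phi)$. Hence $\mathcal E_n\le2\sup_\Psi|\widehat\nu_n-\nu|$. Also $0\le\psi_\phi\le R^2$ and $|\psi_\phi-\psi_{\phi'}|\le2R|\phi-\phi'|$. Apply Theorem 1 with $\epsilon/2$. □

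**Remarks.**

The devices used here have earlier sources. Comparing estimated weights with their smoothed, nonrandom counterparts appears in Ausset et al. (2019), for censored data and under smoothness assumptions. Treating kernel bias in $L_1$ follows Devroye and Györfi (1985). Lower truncation of the log-likelihood ratio is taken from Wong and Shen (1995), and (9) is a basic inequality in the sense of van de Geer (2000). Lemma 1 uses standard convex symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1). Keeping a negative quadratic term in the least squares argument is the offset method of Liang et al. (2015). Our contribution is to combine these devices into a short proof and to identify the hypotheses missing from (2).

## 3 Examples

MMP assume that $f$ is bounded away from zero on a compact support, and that $f$ and $\pi$ have bounded first derivatives. We take these derivatives on the support, since such an $f$ cannot be continuous on all of $\mathbb R^d$. With this reading, every example below satisfies their assumptions (A1)–(A4). Throughout, $d=p=1$ and $h=n^{-1/2}$. The examples are not used in the proofs.

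**Example A.** *[The envelope.]* This construction is in the manner of Bahadur (1958). Let $g_0$ be uniform on $[0,1]^2$ and let $\pi\equiv1$. Use $\mathcal Q=\{1\}$ or the Gaussian kernel, so that all weights equal one. Partition $(0,1]$ into countably many intervals $I$ with lengths $0<|I|\le1/2$. Let $\mathcal G$ consist of $g_0$ and the densities
$$g_I(x,v)=\frac12+\frac{\mathbb I\{v\in I\}}{2|I|},\qquad (x,v)\in[0,1]^2.$$
Then $\rho^2(g_I,g_0)\ge\frac14(1-2^{-1/2})^2>1/50$. The class has at most $n+2$ distinct restrictions to the sample, so the right side of (2) tends to zero.

If some $V_i$ lies in an interval with $|I|\le2^{-n}$, then $g_I$ has likelihood at least $2^{-n}(1+1/|I|)>1$, and so $\widehat g_n\ne g_0$. Now cut each $(1/(k+1),1/k]$ into $2^{k^2}$ equal pieces. Then $\widehat g_n\neq g_0$ whenever $\min_iV_i\le1/\lceil\sqrt n\rceil$. At $\epsilon=1/50$, the left side of (2) therefore tends to one.

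For an arbitrary partition, the least envelope is $F=(1+1/|I|)/2$ on $\{v\in I\}$. The same reasoning gives
$$\mathbb P\{F(Z)>2^n\}\le\mathbb P\{\rho^2(\widehat g_n,g_0)>1/50\}.$$
If (2) holds with $\mathcal Q=\{1\}$, this probability decays exponentially, so $\mathbb EF(Z)^s<\infty$ for some $s>0$. Within this family, the moment condition of Theorem 2 is thus necessary as well as sufficient.

**Example B.** *[The kernel conditions.]* Let $\pi\equiv1/2$, and let $V$ be uniform on $[0,1]$ and independent of $(X,\xi)$. Take $\mathcal G=\{g_0,g_1\}$, where $g_1/g_0$ equals $3/2$ for $v\le1/2$ and $1/2$ otherwise. For fixed $\epsilon<\rho^2(g_1,g_0)$, the right side of (2) is $O(ne^{-c\sqrt n})$.

If $\widehat w_1>2\sum_{i\ge2}\widehat w_i$ and $V_1\le1/2$, then $\widehat g_n=g_1$. So (2) fails if one weight dominates in this way with probability at least a negative power of $n$, for infinitely many $n$.

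(i) *Without (K2).* Let $K$ be Gaussian. For $k\ge1$, put $n_k=2^{4^k}$ and $I_k=[2+2^{-k},\,2+2^{-k}+1/n_k]$. Let $X$ be uniform on $[0,1]\cup\{2\}\cup\bigcup_kI_k$. For large $n=n_k$, the intervals $[0,1],I_1,\dots,I_{k-1}$ have length at least $n^{-1/4}$ and are at least that far from $I_k$.

Consider the event that $X_1,X_2\in I_k$, that $(\xi_1,\xi_2)=(1,0)$, and that every other $X_i$ lies in one of those earlier intervals, within $h$ of another complete case. Its probability is at least $cn^{-2}$. On this event $\widehat w_i\le nK(0)/K(1)\le2n$ for $i\ge2$, whereas
$$\widehat w_1\ge\frac{K(1)}{nK(n^{1/4})}=\frac{e^{(\sqrt n-1)/2}}{n}.$$

(ii) *Without boundedness of $K$.* Let $X$ be uniform on $[0,1]$ and $K(u)=\frac14|u|^{-1/2}\,\mathbb I\{0<|u|\le1\}$, so that (K2) holds. With probability at least $hn^{-12}/4$, we have $(\xi_1,\xi_2)=(1,0)$ and $|X_1-X_2|\le hn^{-12}$. Given this, with probability tending to one, all other pairs are at least $hn^{-2}$ apart and every point is within $h$ of another complete case. Then $\widehat w_i\le n^2$ for $i\ge2$, whereas $\widehat w_1\ge n^4$.

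**Example C.** *[Large $\epsilon$.]* Let $X$ be uniform on $[0,1]$, $\pi\equiv1/2$, $K(u)=(1-|u|)_+$ and $\Psi=\{1\}$. Consider the event that
$$(\xi_1,\xi_2,\xi_3)=(1,0,1),\qquad |X_1-X_2|\le h/2,\qquad 1-n^{-3}<|X_1-X_3|/h<1,$$
and that no further complete case lies within $h$ of $X_1$. On it, $\widehat\nu_n(1)\ge n^2/2$, whatever nonnegative values are given to undefined weights. For large $n$, its probability is at least $cn^{-4}(1-h)^n\ge e^{-2\sqrt n}$. The bound $6ne^{-C_1nh\epsilon^2}+8e^{-C_2n\epsilon^2}$ in Theorem 2 of MMP therefore fails once $C_1\epsilon^2>2$.

## 4 Appendix

We compare $\widehat w_i$ with the independent weights $w_i=\xi_i/q(X_i)$, where
$$q=\frac{K_h*(\pi f)}{K_h*f}\quad\text{in case (a)},\qquad q=\pi\quad\text{in case (b)}.\tag{10}$$
Set $q=1$ where the denominator vanishes. The function $q$ is nonrandom and satisfies $\pi_0\le q\le1$. Put
$$a_i=|\widehat w_i-w_i|,\qquad D=\sup_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^nw_i\psi(Z_i)-\mathbb E[w_1\psi(Z_1)]\Big|.$$
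Both lemmas are stated under the assumptions of Theorem 1.

**Lemma 1** *For all $u>0$ and $n\ge1$,*
$$\mathbb P\{D>u\}\le2\,\mathbb E\mathcal N(\pi_0u/4,\Psi)\,e^{-n\pi_0^2u^2/(32B^2)}.$$

**Lemma 2** (i) *$\mathbb E|q(X)-\pi(X)|\to0$ as $n\to\infty$.*

(ii) *Let $0<t\le1$ and let $n$ be large. Outside an event of probability at most $\tau_n(t)$, all $\widehat\pi(X_i)$ are positive, $\max_ia_i\le1/\pi_0$, and $n^{-1}\sum_ia_i^2\le t^2$.*

PROOF OF THEOREM 1.

By (1), $\mathbb E[w_1\psi(Z_1)]=\mathbb E[\psi(Z)\pi(X)/q(X)]$. Hence
$$|\widehat\nu_n(\psi)-\nu(\psi)|\le\frac1n\sum_{i=1}^na_i|\psi(Z_i)|+D+\frac1{\pi_0}\mathbb E\big[|q(X)-\pi(X)|\,|\psi(Z)|\big].\tag{11}$$
Take $t=\min\{1,\epsilon/(3B)\}$. Outside the event in Lemma 2(ii), the first term is at most $Bt\le\epsilon/3$, by the Cauchy–Schwarz inequality. By Lemma 2(i), the third term is at most $\epsilon/3$ for large $n$. Both bounds are uniform in $\psi$. Lemma 1 with $u=\epsilon/3$ finishes the proof. □

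PROOF OF LEMMA 1.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data, and put $T=\sup_\psi|\sum_i\sigma_iw_i\psi(Z_i)|$. Let primes denote an independent copy of the data. For $\lambda>0$, Jensen's inequality, the symmetry of the differences, and convexity give
$$\mathbb Ee^{\lambda nD}\le\mathbb E\exp\Big\{\lambda\sup_\psi\Big|\sum_i\sigma_i\big(w_i\psi(Z_i)-w_i'\psi(Z_i')\big)\Big|\Big\}\le\mathbb Ee^{2\lambda T}.\tag{12}$$

Fix the data, and take a cover with $N=\mathcal N(\pi_0u/4,\Psi)$ centres, clipped to $[-B,B]$. Replacing $\psi$ by its centre changes the sum in $T$ by at most $nu/4$. Use $e^{|x|}\le e^x+e^{-x}$, sum over the centres, and average over the signs. For $\theta>0$, this gives
$$\mathbb E_\sigma e^{\theta T}\le2N\,e^{\theta nu/4}\prod_{i=1}^n\cosh(\theta B/\pi_0).\tag{13}$$
By (12), (13) with $\theta=2\lambda$, (T2) and Markov's inequality,
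$$\mathbb P\{D>u\}\le2\,\mathbb EN\,\exp\{-\lambda nu/2+2n\lambda^2B^2/\pi_0^2\}.$$
Choose $\lambda=\pi_0^2u/(8B^2)$. □

PROOF OF LEMMA 2.

*Part (i).* Only case (a) needs proof. By (10),
$$(q-\pi)f=q\,(f-K_h*f)+\big(K_h*(\pi f)-\pi f\big).$$
Both terms tend to zero in $L_1$, by (T3).

*Part (ii), case (a).* Let $n\ge2$ be large enough for (K2). Condition on $X_i=x$, and put
$$S_0=\sum_{j\ne i}\frac{K((x-X_j)/h)}{\|K\|_\infty},\qquad S_1=\sum_{j\ne i}\frac{\xi_jK((x-X_j)/h)}{\|K\|_\infty}.$$
Then $\widehat\pi(X_i)=S_1/S_0$ and $q(x)=\mathbb ES_1/\mathbb ES_0$. Each sum has independent terms in $[0,1]$. By (1) and (K2), each has mean at least $m=nh^d\pi_0\kappa/(2\|K\|_\infty)$.

Let $\eta=\pi_0t/3\le1/3$. By (T1), outside an event of probability at most $4e^{-\eta^2m/3}$, each sum lies between $1-\eta$ and $1+\eta$ times its mean. Both sums are then positive, and
$$a_i\le\Big|\frac{S_0}{S_1}-\frac1{q(x)}\Big|\le\frac{2\eta}{(1-\eta)\,q(x)}\le t.$$
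Integrate over $x$ and take a union over $i$. The exceptional probability is at most $4ne^{-\eta^2m/3}=\tau_n(t)$.

*Part (ii), case (b).* Since $\widehat\pi,\pi\ge\pi_0$, only the last assertion needs proof. Condition on $X_1,\dots,X_n$, and put $e_i=\xi_i-\pi(X_i)$. For $r:\mathbb R^d\to[0,1]$, define
$$\Delta_i(r)=r(X_i)-\pi(X_i),\qquad G(r)=\sum_{i=1}^n\big\{2e_i\Delta_i(r)-\tfrac12\Delta_i(r)^2\big\}.$$
For each fixed $r$, (T2) gives $\mathbb Ee^{G(r)}\le1$. Since $|e_i|\le1$ and $|\Delta_i|\le1$, we also have $|G(r)-G(r')|\le3\sum_i|r(X_i)-r'(X_i)|$. Comparing $\widehat\pi$ with $\pi$ in (5) gives $\sum_i\Delta_i(\widehat\pi)^2\le2\sum_ie_i\Delta_i(\widehat\pi)$, that is,
$$G(\widehat\pi)\ge\tfrac12\sum_i\Delta_i(\widehat\pi)^2.$$

Put $u=\pi_0^2t$, and fix a minimal $(u^2/12)$-cover of $\mathcal Q$ with centres clipped to $[0,1]$. If $\sum_i\Delta_i(\widehat\pi)^2>nu^2$, then some centre $r$ has $G(r)>nu^2/4$. By Markov's inequality and a union bound, this has conditional probability at most $\mathcal N(u^2/12,\mathcal Q)e^{-nu^2/4}$, whose expectation is $\tau_n(t)$. Otherwise, $a_i\le|\Delta_i(\widehat\pi)|/\pi_0^2$ gives $n^{-1}\sum_ia_i^2\le t^2$. □

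This completes the proofs for all cases covered by the argument of MMP.

PROOF OF THEOREM 2 FOR UNBOUNDED $F$.

The class $\Psi$ in (9) satisfies $|\psi|\le H:=\max\{3/2,\log F\}$. Write $H_i=H(Z_i)$ and $J=\mathbb E[H_1^2e^{sH_1/2}]$, which is finite. Lemma 2 does not involve $\Psi$, and (11) and (12) remain valid. We bound the three terms of (11) again.

*First term.* Let $t=\epsilon/(3J+6)$ and $U_i=\min\{tH_i^2,H_i/\pi_0\}$. Outside the event in Lemma 2(ii),
$$a_iH_i\le a_i^2/t+U_i,$$
as one sees by considering $H_i\le a_i/t$ and $H_i>a_i/t$ separately. With $\gamma=s\pi_0/2$, the inequality $e^x\le1+xe^x$ gives $\mathbb Ee^{\gamma U_i}\le1+\gamma tJ$. By Markov's inequality, $n^{-1}\sum_iU_i>(J+1)t$ has probability at most $e^{-\gamma nt}$. So the first term is at most $(J+2)t=\epsilon/3$, outside an event of probability at most $\tau_n(t)+e^{-\gamma nt}$.

*Second term.* Let $u=\epsilon/3$, and clip the centres to $[-H,H]$. Then (13) holds with $H_i$ in place of $B$ in the $i$th factor. By (12) and two applications of the Cauchy–Schwarz inequality,
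$$\mathbb Ee^{\lambda nD}\le\mathbb E\big[(\mathbb E_\sigma e^{4\lambda T})^{1/2}\big]\le e^{\lambda nu/2}\,(2\,\mathbb EN)^{1/2}\,\big[\mathbb E\cosh(4\lambda H_1/\pi_0)\big]^{n/2}.$$
Put $b=\max\{8J/\pi_0^2,\;2/(s\pi_0)\}$ and $\lambda=u/(4b)$, so that $4\lambda/\pi_0\le s/2$. Since $\cosh x\le1+x^2e^{|x|}$, the last expectation is at most $e^{2b\lambda^2}$. As $N\ge1$, Markov's inequality gives
$$\mathbb P\{D>u\}\le2\,\mathbb EN\,e^{-nu^2/(16b)}.$$

*Third term.* Since $|q-\pi|\le1$, this term is at most $\pi_0^{-1}\big(\mathbb E|q(X)-\pi(X)|\cdot\mathbb EH_1^2\big)^{1/2}$. By Lemma 2(i), it is below $\epsilon/3$ for large $n$.

Finally, $1\le N\le\mathcal N(\pi_0\epsilon/60,\mathcal G/g_0)$ and $\epsilon\ge\epsilon^2$. Together with (9), the three bounds give (7) with $c_2=1/(3J+6)$ and $c_1=\min\{1/(144b),\gamma c_2\}$. □
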